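\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,natbib,url,algorithm2e,stmaryrd,hyperref}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\smid}{\mathbin{;}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\sh}{\operatorname{sh}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Learning hypotheses of bounded VC-dimension on arbitrary indexed structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider classification problems whose hypotheses are defined by a formula with parameters over a large background structure. Grohe, L\"oding and Ritzert showed that, for monadic second-order logic on strings, an index built in advance makes the learning time independent of the size of the structure. We show that bounded VC-dimension alone suffices for this, and we determine how large the index has to be. Every hypothesis class of VC-dimension $d$ over $n$ instances has an index of size $O(n^{d+\epsilon})$, computable in expected polynomial time, from which a member of the class with minimum training error on $t$ examples is found in expected time $O(t^{d+1})$. Size $\Omega(n^d)$ is necessary. The general bounds that can be derived from proper sample compression have exponents exponential in $d$. The main tool is a deterministic algorithm that lists all labelings of a sample, knowing only how many hypotheses accept each set of at most $d+1$ examples.
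\end{abstract}

\section{Introduction}

In the declarative framework for learning of \citet{GT04} and \citet{GR17}, the data is a finite \emph{background structure} $B$ with universe $U(B)$. A parametric model is a formula $\phi(\bar x\smid\bar y)$ with $k$ instance variables $\bar x$ and $\ell$ parameter variables $\bar y$. Each tuple $\bar v\in U(B)^\ell$ defines a hypothesis
\[
\llbracket\phi(\bar x\smid\bar v)\rrbracket^B\colon U(B)^k\to\{0,1\},
\]
which accepts an instance $\bar u$ if $B\models\phi(\bar u\smid\bar v)$. In the \emph{parameter learning} problem we are given $t$ labeled instances and look for a tuple $\bar v$ whose hypothesis misclassifies as few of them as possible. In the language of learning theory, this is proper empirical risk minimization. A parameter learner also solves the \emph{model learning} problem, where the formula has to be selected from a fixed finite set, because it can try each formula.

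The background structure is typically far larger than the training set, so one wants a running time that depends on $t$ only. \citet{GLR17} proved that this is impossible with local access to $B$, already for first-order logic FO on strings. They proposed to build an \emph{index} of $B$ before any example is seen. For monadic second-order logic MSO on strings, they built in linear time an index from which consistent parameters are found in time polynomial in $t$.

Their index is a factorization forest, and the later indices in this framework also rest on a decomposition of the structure or on the locality of the logic. The statistical side of the theory needs much less: the number of examples is independent of $B$ as soon as the hypotheses have bounded VC-dimension. In this paper we ask what that assumption alone gives on the algorithmic side.

The difficulty is that the parameters need not be determined by a few of the examples. Suppose that each hypothesis accepts a single instance and that all $t$ examples are negative. Then each example excludes a different hypothesis, and none of them can be dropped. In general, with $n$ instances there are $n^{\Theta(t)}$ training sets of a small size $t$, and a single index of polynomial size has to serve all of them.

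\subsection{Our Results}

Consider any class of $N$ hypotheses over $n$ instances with VC-dimension at most $d$. For a formula, $n=|U(B)|^k$ and $N=|U(B)|^\ell$. Our main result (Theorem~\ref{thm:main}) is a learner that always returns a parameter of minimum training error and has, for every fixed $\epsilon>0$,
\[
\text{index size } O(n^{d+\epsilon})
\qquad\text{and}\qquad
\text{expected learning time } O(t^{d+1}).
\]
The index is built from the table of the class in expected time $O(nN+n^{d+2}\log^2n)$. No assumption on the structure or the logic is made, and the examples need not be consistent with any hypothesis.

The exponent $d$ of the index size is optimal. We prove that $\Omega(n^d)$ words are needed, even for consistent training sets of size $d$ and even if the learner may evaluate the formula $n^{0.99}$ times (Theorem~\ref{thm:lower}).

It follows that for a formula that can be evaluated in polynomial time, PAC learning with a \emph{number of examples} independent of the structure is equivalent to PAC learning in \emph{time} independent of the structure, after polynomial-time indexing (Corollary~\ref{cor:pac}).

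The proof reduces learning to counting. Suppose that for any $d+1$ or fewer instances we can ask how many hypotheses accept all of them. We show that these numbers determine which labelings of the whole sample occur in the class, and how often. A deterministic algorithm lists them in time $O(t^{d+1})$, which in the worst case is just the length of the list (Theorem~\ref{thm:counting}). A parity argument then removes the need to store anything for sets of size $d+1$, and weighted counts lead from the best labeling to a parameter.

Our general index is polynomial rather than linear, so it does not replace the factorization forest on strings. However, the reduction to counting gives an almost linear index wherever counting queries have one, at the price of a logarithmic factor in the learning time (Theorem~\ref{thm:transfer}).

\subsection{Related Work}

Indexed learning has been extended to trees \citep{GrR19} and to logics with counting on structures of small degree \citep{vBS21,vBS25}. Recent work treats PAC learning on sparse classes \citep{vBLS26,vBS26}. The complexity of learning without an index is studied by \citet{vBGR22,vBGR25}. The positive results in these papers concern particular logics on particular classes of structures.

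The closest general results come from sample compression. If a class has a compression scheme of size $\kappa$, one can tabulate its reconstruction map and try all labeled subsamples. This gives index size $n^{O(\kappa)}$ and deterministic learning time $t^{O(\kappa)}$. The schemes of \citet{MY16} and \citet{Cai26}, the latter of size $O(d^2\log^2d)$, return functions outside the class and therefore do not yield parameters. \citet{Che26} recently constructed \emph{proper} schemes of size $2^{O(d)}$. The existence of some polynomial index can thus also be deduced from his theorem, with size $n^{2^{O(d)}}$ and learning time $t^{2^{O(d)}}$. \citet{HS26} showed, by a countable example, that proper schemes need size $2^{\Omega(d)}$ in general. We do not use compression, and we obtain the exponents $d+\epsilon$ and $d+1$.

Several ingredients of our proof are known. Polynomials of degree $d$ span all functions on a class of VC-dimension $d$ \citep[see][]{Smo97}. \citet{YHC13} used missing labelings, as we do in~\eqref{eq:missing}, to show that a prior on a \emph{known} class is determined by its marginals on $d$ points. \citet{KLS96} studied when small intersections determine the size of a union. In our setting the learner does not know the class, and its main task is to find out which labelings are missing. Our running time analysis uses the counting step in the proof of the Sauer--Shelah lemma by \citet{Paj85}. Recovering a distribution one coordinate at a time is familiar from population recovery \citep{DRWY12}. We also use random isolation \citep{VV86,FIS05}, orderings in the spirit of the spanning paths of \citet{CW89}, and persistent trees \citep{DSST89}.

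\section{Preliminaries}\label{sec:prelim}

A \emph{hypothesis class} consists of a set $X=\{1,\dots,n\}$ of \emph{instances}, a nonempty set $V=\{1,\dots,N\}$ of \emph{parameters}, and a function $h_v\colon X\to\{0,1\}$ for each $v\in V$. Different parameters may define the same function. The \emph{table} of the class is the $N\times n$ matrix of the values $h_v(u)$. A formula $\phi(\bar x\smid\bar y)$ and a structure $B$ define such a class once the tuples in $U(B)^k$ and $U(B)^\ell$ are numbered. We assume $n\ge2$.

A \emph{training set} $T$ is a sequence of $t\ge1$ examples $(u,\lambda)\in X\times\{0,1\}$. Repetitions and contradictory labels are allowed. The \emph{training error} of $v$ is the number of examples $(u,\lambda)$ in $T$ with $h_v(u)\neq\lambda$.

An \emph{indexed learner} has two phases. The indexing phase reads the class and builds a data structure, the \emph{index}. The learning phase receives $T$, has access to the index, and returns a parameter. We use a random access machine with unit-cost arithmetic on words of $O(\log(n+N))$ bits, and we measure sizes in words. Algorithms may use random bits, but their answers must always be correct, and bounds on the index size must always hold. Expected times refer to the random bits of both phases and hold for every fixed class and training set. As with hashing, the training set is thus assumed not to depend on these bits. We treat $d\ge1$, $\epsilon\in(0,1]$ and the formula as constants. The symbol $\log$ denotes the binary logarithm.

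A \emph{pattern} on $S\subseteq X$ is a map $\sigma\colon S\to\{0,1\}$. We write $\sigma^+$ for $\sigma^{-1}(1)$. For $Q\subseteq V$, let
\[
Q_\sigma=\{v\in Q\mid h_v(u)=\sigma(u)\text{ for all }u\in S\}.
\]
The pattern $\sigma$ \emph{occurs} in $Q$ if $Q_\sigma\ne\emptyset$, and otherwise it is \emph{missing} in $Q$. The set $Q$ \emph{shatters} $S$ if all patterns on $S$ occur in $Q$. The \emph{VC-dimension} of the class is the largest size of a set shattered by $V$.

For $A\subseteq X$, let $\Sh(Q,A)$ be the family of subsets of $A$ shattered by $Q$. It is closed under subsets, and it contains $\emptyset$ if $Q\neq\emptyset$. We put $\sh(A)=|\Sh(V,A)|$. If the VC-dimension is at most $d$, then $\sh(A)\le(|A|+1)^d$.

\begin{lemma}[\citealp{Paj85}]\label{lem:pajor}
For all $A'\subseteq A\subseteq X$,
\[
\sum_{\tau\colon A'\to\{0,1\}}|\Sh(V_\tau,A)|\le\sh(A).
\]
In particular, at most $\sh(A)$ patterns on $A$ occur in $V$.
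\end{lemma}

\begin{proof}
Split a set $Q\subseteq V$ into $Q^0$ and $Q^1$ according to the value at some $a\in A$. A set $S$ shattered by $Q^0$ or by $Q^1$ does not contain $a$ and is shattered by $Q$. If both parts shatter $S$, then $Q$ also shatters $S\cup\{a\}$. Hence $|\Sh(Q^0,A)|+|\Sh(Q^1,A)|\le|\Sh(Q,A)|$. The inequality follows by induction on $|A'|$. For the last statement take $A'=A$.
\end{proof}

A \emph{weight function} $w$ assigns to each parameter a natural number that fits into a word. We let $w(Q)=\sum_{v\in Q}w(v)$ and write $1$ for the constant weight function. The \emph{moment} of $Q$ at $S$ is
\[
\mu_w(Q,S)=w\bigl(\{v\in Q\mid h_v(u)=1\text{ for all }u\in S\}\bigr).
\]
By inclusion and exclusion, every pattern $\sigma$ on $S$ satisfies
\begin{equation}\label{eq:ie}
w(Q_\sigma)=\sum_{\sigma^+\subseteq R\subseteq S}(-1)^{|R\setminus\sigma^+|}\,\mu_w(Q,R).
\end{equation}
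If $\sigma$ is missing in $Q$, then the left-hand side is zero, and so for every $w$
\begin{equation}\label{eq:missing}
\mu_w(Q,S)=-\sum_{\sigma^+\subseteq R\subsetneq S}(-1)^{|S\setminus R|}\,\mu_w(Q,R).
\end{equation}

\section{A Lower Bound on the Size of the Index}\label{sec:lower}

We begin with the negative result. It holds even if the learner can read the whole index for free and can look up entries of the table.

\begin{theorem}\label{thm:lower}
For every $d\ge1$ there are an atomic formula $\phi(x\smid\bar y)$ and a class of structures on which it has VC-dimension at most $d$ such that the following holds for all $\gamma\in(0,1]$. Suppose that an indexed learner finds consistent parameters for every training set of size $d$ that has some, and that on structures with $n$ elements its learning phase evaluates $\phi$ an expected number of $O(n^{1-\gamma})$ times. Then its index has $\Omega(n^d\log n)$ bits in the worst case.
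\end{theorem}

\begin{proof}
Let $\phi=E(x,y_1,\dots,y_{d+1})$ and $M=\binom nd$. For each function $p$ from the $d$-element subsets of $\{1,\dots,n\}$ to $\{1,\dots,n\}$ we define a structure $B_p$ with universe $\{1,\dots,n\}$. For each set $S=\{u_1<\dots<u_d\}$, call the tuple $(u_1,\dots,u_d,p(S))$ \emph{active}. Let $E(u,\bar v)$ hold if $\bar v$ is active and $u$ is one of its first $d$ entries. Every hypothesis accepts at most $d$ instances, so the VC-dimension is at most $d$.

The only parameter tuple consistent with the training set $S\times\{1\}$ is the active tuple of $S$. Running the learner on all $M$ of these training sets therefore reveals $p$. Let the integer $q=O(n^{1-\gamma})$, $q\ge1$, bound the expected number of evaluations in one run. By Markov's inequality and averaging, we can fix the random bits of the indexing phase and of all runs so that, for at least half of the $n^M$ functions $p$, the runs make at most $2Mq$ evaluations in total.

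For such a $p$, write down one bit per evaluation. The bit is $1$ if the parameter tuple of this evaluation is active and has not appeared in an earlier evaluation. Pad the string with zeros to length $2Mq$. Given the index and this string, we can simulate all runs and recover $p$. The string has at most $M$ ones, so there are at most $\sum_{i\le M}\binom{2Mq}{i}\le(2eq)^M$ possibilities for it. If the index has at most $z$ bits, then $2^{z+1}(2eq)^M\ge n^M/2$. Hence
\[
z\ge M\log\frac{n}{2eq}-2=\Omega(n^d\log n).\qedhere
\]
\end{proof}

The theorem also explains why we use arrays, whereas the learner of \citet{GLR17} only follows pointers from the examples. If each cell has $O(\log n)$ bits and a bounded number of pointers, then only $O(n)$ cells lie within a fixed distance of the $n$ instances. For $d\ge2$ this is too little for a learner whose worst-case time depends on $t$ alone.

\section{Learning from Counting Queries}\label{sec:counting}

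Throughout this section we fix a hypothesis class of VC-dimension at most $d$. A \emph{counting query} asks for the number $\mu_1(V,S)$, where $|S|\le d+1$.

\begin{theorem}\label{thm:counting}
There is a deterministic algorithm that accesses the class only through counting queries and, given a nonempty set $A\subseteq X$, lists all patterns $\tau$ on $A$ that occur in $V$, together with the numbers $|V_\tau|$. Its running time and its number of queries are $O(|A|\cdot\sh(A))$, and hence $O(|A|^{d+1})$.
\end{theorem}

\begin{example}\label{exa:sharp}
It matters that the queries return numbers. Take the class of all functions that accept exactly one instance, and the same class with the zero function added. Both have VC-dimension $1$, and on each proper subset of $X$ the same patterns occur in them.

The bound $d+1$ is needed as well. On $d+1$ instances, take the class of all functions with an even number of ones and the class of all functions with an odd number of ones. They are disjoint and have VC-dimension $d$. In both, $\mu_1(V,S)=2^{d-|S|}$ whenever $|S|\le d$.
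\end{example}

The algorithm labels the elements of $A$ one after the other. It maintains a description of the set $Q$ of parameters that agree with the labels chosen so far. If it stored only moments, it would lose one order with each label, because a moment at $S$ after fixing the label of $a$ involves the moment at $S\cup\{a\}$ before. Missing patterns restore the lost order through~\eqref{eq:missing}, and they stay missing when $Q$ shrinks. For use in Section~\ref{sec:indexing}, we carry along an arbitrary weight function $w$.

\begin{definition}
Let $\emptyset\neq Q\subseteq V$. A \emph{record} of a set $S\subseteq X$ for $Q$ is the pair $(\mu_1(Q,S),\mu_w(Q,S))$ if $Q$ shatters $S$. Otherwise it is any pattern on $S$ that is missing in $Q$.

Let $A=\{a_1,\dots,a_s\}$. A \emph{summary} of $Q$ on $A$ is a tree whose nodes are subsets of $A$, with root $\emptyset$, that has the following properties.
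\begin{itemize}\itemsep-2pt
\item Each node $S$ carries a record of $S$ for $Q$.
\item A node $S$ may be \emph{expanded}. It then has an array of children, namely all sets $S\cup\{a_j\}$ where $j$ exceeds the indices of the elements of $S$. Other nodes have no children.
\item Every node that is shattered by $Q$ is expanded.
\end{itemize}
\end{definition}

Within a summary, elements of $A$ are represented by their indices. Since $\Sh(Q,A)$ is closed under subsets, each of its members is a node.

\begin{lemma}\label{lem:summary}
Let $Q\subseteq V$ and $A\subseteq X$ be nonempty, and let $S\subseteq A$ with $|S|\le d+1$.
\begin{enumerate}\itemsep-2pt
\item[(a)] From records of all subsets of $S$ for $Q$, or from a summary of $Q$ on $A$, one can compute $|Q_\sigma|$ and $w(Q_\sigma)$ for all patterns $\sigma$ on $S$ in constant time.
\item[(b)] From these numbers one can compute a record of $S$ for $Q$ in constant time.
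\item[(c)] A summary of $Q$ on $A$, with a list of its shattered nodes, can be built with $O(|A|\cdot|\Sh(Q,A)|)$ steps and requests for records of sets of size at most $d+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), compute the moments at all $R\subseteq S$ in order of increasing size. They are either contained in the record of $R$ or given by~\eqref{eq:missing}. Then apply~\eqref{eq:ie}. If a summary is given, we find a record of $R$ by walking down from the root, adding the elements of $R$ in order. Either we reach $R$, or we reach a subset of $R$ that carries a missing pattern. Any extension of that pattern to $R$ is missing too.

For (b), return a pattern $\sigma$ with $|Q_\sigma|=0$ if there is one. Otherwise return the two numbers of the all-one pattern.

For (c), start at the root and expand exactly the shattered nodes. They have size at most $d$, and each has at most $|A|$ children.
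\end{proof}

\begin{lemma}\label{lem:split}
From a summary of $V$ on $A$ and the list of its shattered nodes, one can compute the triples $(\tau,|V_\tau|,w(V_\tau))$ for all patterns $\tau$ on $A$ occurring in $V$ in time $O(|A|\cdot\sh(A))$.
\end{lemma}

\begin{algorithm}[ht]
\LinesNumbered
\KwIn{a pattern $\tau$ on $\{a_1,\dots,a_i\}$ such that the current tree is a summary of $Q=V_\tau\neq\emptyset$ on $A$, and the list $\Lambda$ of the nodes in $\Sh(Q,A)$}
\eIf{$i=s$}{
  output $\tau$ and the record of the root\;
}{
  \ForEach{$\lambda\in\{0,1\}$ such that $Q'=\{v\in Q\mid h_v(a_{i+1})=\lambda\}\neq\emptyset$}{
    for all $S\in\Lambda$, compute a record of $S$ for $Q'$\;
    replace the records of the nodes in $\Lambda$ by the new ones\;
    let $\Lambda'$ list the nodes in $\Lambda$ whose new record is a pair of numbers\;
    $\textsc{Split}(\tau\cup\{a_{i+1}\mapsto\lambda\},\Lambda')$\;
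    restore the old records of the nodes in $\Lambda$\;
  }
}
\caption{The procedure $\textsc{Split}(\tau,\Lambda)$}\label{alg:split}
\end{algorithm}

\begin{proof}
We call Algorithm~\ref{alg:split} with the empty pattern. It works on one tree throughout and changes only the records. The sets $Q$ and $Q'$ are never stored.

Consider a call whose input is as specified, with $i<s$, and let $a=a_{i+1}$. Lemma~\ref{lem:summary}(a), applied to $\{a\}$, tells us whether $Q'$ is empty. Let $S\in\Lambda$, so that $|S|\le d$, and let $\sigma$ be a pattern on $S$. If $a\in S$ and $\sigma(a)\neq\lambda$, then $Q'_\sigma=\emptyset$. Otherwise
\[
Q'_\sigma=Q_{\sigma\cup\{a\mapsto\lambda\}},
\]
and the pattern on the right is defined on at most $d+1$ instances. By Lemma~\ref{lem:summary}(a) and (b), we obtain a record of $S$ for $Q'$ in constant time.

A node outside $\Lambda$ carries a pattern that is missing in $Q$, and hence in $Q'$. A node shattered by $Q'$ is shattered by $Q$, so it is expanded and belongs to $\Lambda$. After the replacement, the tree is therefore a summary of $Q'$, and $\Lambda'$ lists $\Sh(Q',A)$. Thus the recursive call has an input as specified. Each call leaves the tree as it found it.

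By induction, there is exactly one call for each occurring pattern $\tau$ on each set $\{a_1,\dots,a_i\}$. At the start of this call the record of the root is $(|V_\tau|,w(V_\tau))$, which proves correctness.

Apart from recursion and output, the call for $\tau$ takes time $O(|\Sh(V_\tau,A)|)$. By Lemma~\ref{lem:pajor}, the calls at any one of the $s+1$ depths take total time $O(\sh(A))$. The output consists of at most $\sh(A)$ patterns of length $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counting}]
Let $w=1$. By~\eqref{eq:ie} and Lemma~\ref{lem:summary}(b), at most $2^{d+1}$ counting queries yield a record for $V$ of any set of size at most $d+1$. Build a summary by Lemma~\ref{lem:summary}(c) and apply Lemma~\ref{lem:split}.
\end{proof}

For many formulas the number of occurring patterns is much smaller than $|A|^d$. In that case linear algebra is the better tool. We select monomials in the manner of \citet{MB82}.

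\begin{theorem}\label{thm:few}
Let $K$ be the number of patterns on $A$ that occur in $V$. The list in Theorem~\ref{thm:counting} can also be computed deterministically from counting queries in time $O((|A|\cdot K)^c)$, where the constant $c$ does not depend on $d$.
\end{theorem}

\begin{proof}
Suppose that we know the set $\Pi$ of occurring patterns on $A'=\{a_1,\dots,a_i\}$ and their counts. For $i=0$ this takes one query, and always $|\Pi|\le K$. For $S\subseteq A'$, consider the monomial $\chi_S\in\mathbb Q^\Pi$ with $\chi_S(\tau)=\prod_{u\in S}\tau(u)$. The monomials span $\mathbb Q^\Pi$. If $V$ does not shatter $S$, then~\eqref{eq:missing}, applied to single parameters, expresses $\chi_S$ by monomials of proper subsets. So the monomials with $|S|\le d$ already span $\mathbb Q^\Pi$.

We find a basis among them in $d$ rounds, starting from $\chi_\emptyset$. In each round we multiply the monomials chosen in earlier rounds, including $\chi_\emptyset$, by all $\chi_{\{u\}}$ with $u\in A'$, and we add a product whenever it enlarges the span. After $j$ rounds the chosen monomials have degree at most $j$ and span all monomials of degree at most $j$.

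The unknown numbers $z_\tau=|V_{\tau\cup\{a_{i+1}\mapsto1\}}|$ satisfy
\[
\sum_{\tau\in\Pi}\chi_S(\tau)\,z_\tau=\mu_1(V,S\cup\{a_{i+1}\})
\]
for each basis monomial $\chi_S$. The right-hand sides are counting queries, and the matrix is an invertible $0$-$1$ matrix of order at most $K$. Exact Gaussian elimination finds the basis and the $z_\tau$ with a number of word operations polynomial in $|A|$ and $K$. The two extensions of $\tau$ have counts $z_\tau$ and $|V_\tau|-z_\tau$. We keep those with a positive count and continue with $i+1$.
\end{proof}

\section{Indexing}\label{sec:indexing}

We now prove the main result.

\begin{theorem}\label{thm:main}
For all $d\ge1$ and $\epsilon\in(0,1]$ there is an indexed learner for hypothesis classes of VC-dimension at most $d$ that always returns a parameter of minimum training error and has
\begin{itemize}\itemsep-2pt
\item index size $O(n^{d+\epsilon})$,
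\item expected indexing time $O(nN+n^{d+2}\log^2n)$, given the table of the class,
\item expected learning time $O(t^{d+1})$.
\end{itemize}
More precisely, let $D=\sh(X)$ and let $A$ be the set of instances in the training set. Then the three bounds are $O(n+Dn^\epsilon)$, $O(nN+Dn^2\log^2n)$, and $O(t\cdot\sh(A)+t\log t)$.
\end{theorem}

Storing the answers to all counting queries falls short of this in two ways. It takes $n^{d+1}$ words, and by Example~\ref{exa:sharp} we cannot simply omit the sets of size $d+1$. It also gives us only the best pattern, and no parameter that realizes it. We solve both problems with one tool, which extracts an element from a set of parameters of which we only know weighted counts.

First we sort the rows of the table by radix sort, in time $O(nN)$, and keep one parameter for each distinct row. We renumber these parameters and store their original names. From now on the rows are distinct, so $N\le D\le(n+1)^d$ by Lemma~\ref{lem:pajor}. We may assume $N\ge2$. Let $b=\lceil n^{\epsilon/2}\rceil$. Every instance has a bounded number of digits in base $b$.

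\subsection{Construction of the Index}

The first lemma computes moments without going through all parameters for each set.

\begin{lemma}\label{lem:moments}
For a weight function $w$, one can compute $\Sh(V,X)$ and the moments $\mu_w(V,S)$ for all $S\in\Sh(V,X)$ in time $O(Dn^2)$.
\end{lemma}

\begin{proof}
Arrange the rows of the table in a binary prefix tree. Its nodes at depth $i$ correspond to the nonempty sets $V_\tau$, where $\tau$ is a pattern on $\{1,\dots,i\}$. We compute a summary on $X$ of each of these sets, from the leaves to the root.

At a leaf, $V_\tau$ consists of one parameter, and a record of a set of size at most $d+1$ is read from the table in constant time. At an inner node, $V_\tau$ is the disjoint union of at most two sets whose summaries are known. We compute the counts and weights of patterns in these parts by Lemma~\ref{lem:summary}(a), add them, and apply Lemma~\ref{lem:summary}(b). This also gives a record in constant time. By Lemma~\ref{lem:summary}(c), the summary of $V_\tau$ costs $O(n\cdot|\Sh(V_\tau,X)|)$ steps. By Lemma~\ref{lem:pajor}, each of the $n+1$ levels costs $O(nD)$. The summary of $V$ contains the required sets and moments.
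\end{proof}

The learner will have to evaluate hypotheses. The table may have $\Theta(n^{d+1})$ entries, so it must be compressed.

\begin{lemma}\label{lem:evaluate}
Given $D$, one can build in expected time $O(Dn)$ a data structure of size $O(n+Dn^\epsilon)$ that returns $h_v(u)$ in constant time for any $v\in V$ and $u\in X$.
\end{lemma}

\begin{proof}
We first order the rows so that the Hamming distances of consecutive rows sum to $O(D\log^2n)$. Permute the columns uniformly at random and sort the rows lexicographically.

Let $c=2\ln N+1$. Two rows at distance $\Delta$ agree on the first $i$ columns with probability at most $e^{-i\Delta/n}$. So, except with probability $e^{-c}$, the position $p$ of their first difference is at most $\lceil cn/\Delta\rceil\le(c+1)n/\Delta$. By a union bound, with probability at least $3/4$ all pairs of rows satisfy
\begin{equation}\label{eq:close}
\Delta\le(c+1)\,n/p.
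\end{equation}

Let $p_1,\dots,p_{N-1}$ be the positions of the first differences of consecutive rows, and let $K_i$ be the number of $j$ with $p_j\le i$. Then $K_i+1$ patterns occur on the first $i$ columns. By Lemma~\ref{lem:pajor}, $K_i$ is at most the number of nonempty shattered sets within these columns. A fixed nonempty set lies there with probability at most $i/n$, so $\mathbb E[K_i]\le Di/n$. Grouping the $p_j$ by powers of two gives
\[
\mathbb E\Bigl[\sum_j\frac n{p_j}\Bigr]\le\sum_{i=0}^{\lfloor\log n\rfloor}\frac{n}{2^i}\,\mathbb E\bigl[K_{\min(2^{i+1},n)}\bigr]\le2D(\log n+1).
\]
By Markov's inequality and~\eqref{eq:close}, with probability at least $1/2$ the consecutive distances sum to at most $8(c+1)D(\log n+1)=O(D\log^2n)$. We repeat the experiment until this happens. Each attempt takes time $O(nN)$.

Store the first row, with the columns in their original order, at the leaves of a $b$-ary tree of constant depth. To pass from one row to the next, flip the differing entries one by one. For each flip, copy the path from the root to the leaf and share the rest of the tree. This costs $O(b)$ words and steps. For each parameter we keep a pointer to the root that represents its row. The total size is $O(n+bD\log^2n)=O(n+Dn^\epsilon)$.
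\end{proof}

Next we choose the weight functions. Let $L=\lceil8\ln N\rceil$ and $J=\lceil\log N\rceil+1$. For $1\le r\le L$ and $1\le j\le J$, choose a random set $Z_{r,j}\subseteq V$ that contains each parameter with probability $2^{-j}$, all choices being independent. Let $W$ consist of the constant function $1$ and, for all $r$ and $j$, the two functions
\[
v\mapsto[v\in Z_{r,j}]\qquad\text{and}\qquad v\mapsto v\cdot[v\in Z_{r,j}],
\]
where the brackets denote truth values. Then $|W|=O(\log^2n)$.

The index consists of the following parts.
\begin{itemize}\itemsep-2pt
\item A \emph{dictionary} of the sets $S\in\Sh(V,X)$, each with the array $(\mu_w(V,S))_{w\in W}$. It is a trie on the base-$b$ digits of the sorted elements of $S$. It has constant depth and $O(D)$ nodes with $b$ pointers each.
\item The data structure of Lemma~\ref{lem:evaluate}.
\item The original names of the parameters, and the values $\lceil\log i\rceil$ for $1\le i\le N$.
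\end{itemize}
Its size is $O(n+Dn^\epsilon)$. We apply Lemma~\ref{lem:moments} once for each $w\in W$, so the indexing time is as claimed in Theorem~\ref{thm:main}.

\subsection{The Learning Phase}

The following lemma is the standard isolation argument.

\begin{lemma}\label{lem:find}
Let $Y\subseteq V$ be a nonempty set that does not depend on the sets $Z_{r,j}$. Suppose that in time $q$ we can compute $w(Y)$ for any given $w\in W$, and also test whether a given parameter belongs to $Y$. Then we can find an element of $Y$ in expected time $O(q)$.
\end{lemma}

\begin{proof}
Compute $|Y|$ and let $j=\lceil\log|Y|\rceil+1$. For $r=1,\dots,L$, compute the size of $Y\cap Z_{r,j}$. As soon as it is $1$, return the sum of the elements of $Y\cap Z_{r,j}$, which is given by the second weight function. If no $r$ succeeds, test all parameters.

Let $\rho=|Y|2^{-j}$, so that $1/4<\rho\le1/2$. The attempts are independent, and each succeeds with probability
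\[
\rho\,(1-2^{-j})^{|Y|-1}\ge\rho(1-\rho)\ge1/8.
\]
Thus we expect at most $8$ attempts. The exhaustive search takes time $O(Nq)$ and is needed with probability at most $(7/8)^L\le1/N$.
\end{proof}

The dictionary tells us whether a set is shattered, but it does not name a missing pattern. The next lemma finds one. It is the step that lowers the exponent of the index from $d+1$ to $d$.

\begin{lemma}\label{lem:parity}
Given a set $S\subseteq X$ with $|S|\le d+1$ that is not shattered by $V$, one can compute from the index a pattern on $S$ that is missing in $V$, in constant expected time.
\end{lemma}

\begin{proof}
We use induction on $|S|$. Note that $S\neq\emptyset$. Every proper subset of $S$ is either in the dictionary, or we obtain a missing pattern on it by induction. After that, for any given $w\in W$ and $R\subsetneq S$, Lemma~\ref{lem:summary}(a) yields $\mu_w(V,R)$ in constant time. Hence for every pattern $\sigma$ on $S$ we can compute
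\[
f_w(\sigma)=\sum_{\sigma^+\subseteq R\subsetneq S}(-1)^{|R\setminus\sigma^+|}\,\mu_w(V,R).
\]
Call $\sigma$ \emph{even} or \emph{odd} according to its number of zeros. By~\eqref{eq:ie},
\begin{equation}\label{eq:parity}
w(V_\sigma)=
\begin{cases}
f_w(\sigma)+\mu_w(V,S)&\text{if $\sigma$ is even},\\
f_w(\sigma)-\mu_w(V,S)&\text{if $\sigma$ is odd}.
\end{cases}
\end{equation}
The moment $\mu_w(V,S)$ is unknown, but it does not depend on $\sigma$.

Let $\sigma$ minimize $f_1$ among the even patterns, and let $\sigma'$ minimize $f_1$ among the odd patterns, with ties broken lexicographically. By~\eqref{eq:parity}, each of them has the smallest count among the patterns of its parity. Some pattern on $S$ is missing, so at least one of $\sigma$ and $\sigma'$ is missing.

To decide which, let $Y=V_\sigma\cup V_{\sigma'}$. This set is determined by the class and $S$. The unknown moment cancels in its weight:
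\[
w(Y)=f_w(\sigma)+f_w(\sigma')\qquad\text{for all }w\in W.
\]
If $|Y|=0$, we return $\sigma$. Otherwise we apply Lemma~\ref{lem:find} with $q=O(1)$, testing membership in $Y$ by Lemma~\ref{lem:evaluate}. This gives a parameter $v\in Y$. We evaluate $h_v$ on $S$ and see one of the two patterns. That pattern occurs, so the other one is missing.
\end{proof}

\begin{example}
Let $d=1$, $N=10$ and $S=\{u,u'\}$. Suppose that three hypotheses accept $u$ and five accept $u'$. With $\mu=\mu_1(V,S)$, the even patterns $11$ and $00$ have counts $\mu$ and $2+\mu$. The odd patterns $10$ and $01$ have counts $3-\mu$ and $5-\mu$. So $11$ or $10$ is missing. Here $Y$ consists of the three hypotheses that accept $u$, and the value of any one of them at $u'$ decides between $\mu=0$ and $\mu=3$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to describe the learning phase.
\begin{enumerate}\itemsep-2pt
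\item Sort $T$ to obtain $A$ and, for each $a\in A$, its numbers of positive and negative examples.
\item Build a summary of $V$ on $A$ for $w=1$ by Lemma~\ref{lem:summary}(c). Records of shattered sets come from the dictionary, and all others from Lemma~\ref{lem:parity}.
\item List the occurring patterns on $A$ by Lemma~\ref{lem:split}. Compute the training error of each in time $O(|A|)$, and let $\tau$ be the first one of minimum error.
\item Find an element of $Y=V_\tau$ by Lemma~\ref{lem:find} and return its original name.
\end{enumerate}
The training error of a parameter depends only on its pattern on $A$, so the output is correct. Step~1 takes time $O(t\log t)$. Steps~2 and~3 take expected time $O(t\cdot\sh(A))$.

In Step~4, the set $Y$ is determined by the class and $T$. Membership in $Y$ is tested in time $O(t)$ by Lemma~\ref{lem:evaluate}. To compute $w(Y)$ for some $w\in W$, we load the moments for $w$ from the dictionary into the shattered nodes of the summary. The missing patterns do not depend on $w$, so this gives a summary for $w$. Then we apply Lemma~\ref{lem:split} again and read off $w(V_\tau)$. Thus Lemma~\ref{lem:find} applies with $q=O(t\cdot\sh(A))$.

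The bounds in terms of $d$ follow from $D\le(n+1)^d$ and $\sh(A)\le(t+1)^d$.
\end{proof}

\subsection{PAC Learning}

We use the standard notions of PAC and agnostic PAC learning \citep[see][]{SB14}, with accuracy $\alpha$ and confidence $1-\delta$. The following corollary applies, for example, to first-order and fixed-point formulas on every class of finite structures.

\begin{corollary}\label{cor:pac}
Let $\mathcal K$ be a class of finite structures, and let $\phi(\bar x\smid\bar y)$ be a formula that can be evaluated in polynomial time on $\mathcal K$. The following are equivalent.
\begin{enumerate}\itemsep-2pt
\item The hypothesis classes defined by $\phi$ on $\mathcal K$ have bounded VC-dimension.
\item They are PAC learnable from a number of examples that does not depend on the structure, with no restriction on the running time or the form of the hypothesis.
\item After indexing in expected polynomial time, they are agnostically PAC learnable by a parameter learner whose number of examples and expected running time are polynomial in $1/\alpha$ and $\log(1/\delta)$ and do not depend on the structure.
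\end{enumerate}
\end{corollary}

\begin{proof}
For VC-dimension at most $d$, every rule that minimizes the training error is an agnostic PAC learner with $O((d+\log(1/\delta))/\alpha^2)$ examples \citep[Theorem~6.8]{SB14}. The table can be computed in polynomial time, so (1) implies (3) by Theorem~\ref{thm:main}. Clearly (3) implies (2). Finally, PAC learning a class of VC-dimension $d$ requires $\Omega(d)$ examples for small fixed $\alpha$ and $\delta$ \citep{BEHW89}, so (2) implies (1).
\end{proof}

\subsection{Indices of Almost Linear Size}

On special classes of structures, counting queries can be answered without storing their answers. Consider a logic that contains the atomic formulas and is closed under conjunction and renaming of variables. Let $p(m)\ge m$. We say that a class $\mathcal K$ \emph{supports counting in preprocessing time $p$} if the following holds for every formula $\psi(\bar z\smid\bar y)$ of the logic, possibly with an additional unary relation symbol $P$. Given $B\in\mathcal K$ with $m$ elements and $P\subseteq U(B)$, one can build in time $O(p(m))$ a data structure that, given a tuple $\bar a$, returns in constant time the number of tuples $\bar v$ with $(B,P)\models\psi(\bar a\smid\bar v)$.

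\begin{theorem}\label{thm:transfer}
Suppose that $\mathcal K$ supports counting in preprocessing time $p$ and that $\phi(\bar x\smid\bar y)$ has VC-dimension at most $d$ on $\mathcal K$. Then parameters of minimum training error can be found with indexing time $O(p(m)\log^3m)$ and expected learning time $O(t^{d+1}\log m)$. The factor $t^{d+1}$ can be replaced by $(tK)^{c}$, where $K$ is the number of patterns that occur on the training instances and $c$ is an absolute constant.
\end{theorem}

\begin{proof}
For $0\le i\le\ell$ and $0\le j\le d+1$, consider the formula
\[
\bigwedge_{g=1}^{j}\phi(\bar x_g\smid\bar y)\ \wedge\ \bigwedge_{g=1}^{i}y_g=z_g\ \wedge\ P(y_{i+1}),
\]
where the last conjunct is omitted if $i=\ell$. Suppose that these formulas have been preprocessed for a set $P$. Then we can answer counting queries for the class of all parameter tuples that begin with given elements $v_1,\dots,v_i$ and, if $i<\ell$, continue with an element of $P$. This class is either empty, which one query reveals, or has VC-dimension at most $d$. By Theorem~\ref{thm:counting} or~\ref{thm:few}, we can \emph{test} in time $O(t^{d+1})$ or $O((tK)^c)$ whether a given pattern on the training instances occurs in it.

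For each $i<\ell$, choose $\lceil8\ln m\rceil$ independent chains $U(B)=P_0\supseteq\dots\supseteq P_{\lceil\log m\rceil+1}$, in which each set keeps each element of the previous one independently with probability $1/2$. Number the elements of $U(B)$ in binary. We preprocess every set of every chain and, for each bit position, the subset of its elements that have a one there. These are $O(\log^3m)$ sets.

In the learning phase we list the occurring patterns and choose a pattern $\tau$ of minimum error. Suppose that we have found $v_1,\dots,v_i$, with $i<\ell$, that can be extended to a tuple realizing $\tau$. Let $Y$ be the set of possible next entries. It is independent of the chains chosen for $i$. For one of these chains, we use $O(\log m)$ tests to find the last $P_j$ that meets $Y$ and to compute the bitwise disjunction of the elements of $Y\cap P_j$. One more test checks whether the result lies in $Y$. As in Lemma~\ref{lem:find}, with probability at least $1/8$ some set of the chain meets $Y$ in exactly one element, and then the check succeeds. We try the chains in turn. With probability at most $1/m$ all of them fail, and then we test all $m$ elements. So each entry costs $O(\log m)$ tests in expectation.
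\end{proof}

For example, let $\mathcal K$ be an effectively nowhere dense class of graphs, and let $\phi$ be an FO formula with $\ell\ge1$ parameters. The class supports counting for FO in preprocessing time $m^{1+\epsilon}$ for every $\epsilon>0$ \citep[Theorem~1]{vBS26}. The VC-dimension of $\phi$ is bounded \citep{AA14}, and $K=O(t^{\ell+1})$ \citep{PST18}. So parameters of minimum training error can be found in expected time $t^{O(\ell)}\log m$ after indexing in time $O(m^{1+\epsilon})$.

\section{Conclusions}

Bounded VC-dimension, which makes the number of examples independent of the background structure, does the same for the time of parameter learning once an index is available. In the worst case, the size of the smallest such index has exponent exactly $d$.

Three questions remain. Our learner uses random bits, and we do not know whether a deterministic learner can have index size $n^{O(d)}$ and learning time $t^{O(d)}$. The time $O(t^{d+1})$ is optimal for listing all patterns, but we have no matching lower bound for finding only the best one. Finally, the classes in Theorem~\ref{thm:lower} contain $\Theta(n^d)$ different hypotheses. It is open how small the index can be made when there are only about $n$ of them, as for a formula with one instance variable and one parameter.

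\end{document}
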